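# Trading psd block order for block number: optimal objective-independent relaxations of QPs over product sets

Claude

*Autonomous unpublished manuscript*

**Abstract** A semidefinite relaxation can use a few large positive-semidefinite (psd) blocks or many small ones. We determine what each polynomial budget of block numbers and block orders can achieve, for problems over a power of a finite set and for relaxations whose constraints do not depend on the objective. For every budget we construct one explicit relaxation that is optimal in the following sense. On any fixed objective, placed on almost any choice of the $n$ variables, no other relaxation improves its bound by a constant, even with slightly larger exponents. In this sense the doubly nonnegative relaxation of unconstrained binary QPs, whose blocks have $O(n^2)$ entries, cannot be improved with $O(n^{3-\varepsilon})$ entries, however they are arranged. In the same model, polynomially many blocks of order $O(n^{1-\varepsilon})$ cannot beat the ratio $1/2$ for Max-Cut. For budgets of at least linear size, the optimality theorem extends to QPs over powers of a bounded mixed-binary set, up to an arbitrarily small error.

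**Keywords** Doubly nonnegative relaxation · Semidefinite optimization · Quadratic optimization · Extended formulations · Approximation hierarchies

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26

## 1 Introduction

### 1.1 Motivation and basic ideas

Burer [5] showed that, under a mild assumption, a mixed-binary quadratic problem (QP) is a linear problem over the completely positive cone. To compute bounds, one replaces this cone by a system of psd constraints. The cost of the result depends on how many psd blocks there are and on how large they are.

Bomze, Cheng, Dickinson and Lisser [4] set out to keep these blocks small. By aggregation and facial reduction they compress the doubly nonnegative (DNN) relaxation without weakening it. Their manuscript ends by asking whether the sign constraints can be aggregated too, and whether the matrix orders in higher-level approximations can be reduced. Behind both questions lies a general one: *given a budget for the number and the orders of the blocks, which relaxation is best?*

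We answer this for polynomial budgets, product feasible sets, and relaxations chosen before the objective is known. Relaxations are compared by the bounds they guarantee regardless of which variables the objective uses. In this setting we obtain the following.

- Every budget has an explicit optimal relaxation (Theorem 1). The hierarchies of Sherali–Adams [18] and Lasserre [15] correspond to the two extreme cases.
- For unconstrained binary QPs, $O(n^a)$ blocks of order $O(n^b)$ can improve on the DNN bound if and only if $a\ge\max\{3-2b,\,2-b,\,0\}$ (Theorem 3).
- For Max-Cut, no polynomial number of blocks of order $O(n^{1-\varepsilon})$ beats the trivial ratio (Theorem 4).
- For each fixed valid inequality, finitely many linear programs give the trade-off between block number and block order, up to logarithmic factors (Theorem 5).

The construction gives each variable of a squared function a weight $\tau\in[0,1]$. The index of that variable is located in one of $n^\tau$ cells of size $n^{1-\tau}$. Choosing the cells contributes to the number of blocks, and choosing indices within the cells contributes to their order. For the lower bound, we extract such weights from an arbitrary relaxation, using the traces of its dual matrices. This step is combined with the method of Lee, Raghavendra and Steurer [16].

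Section 2 contains the construction and Section 3 the lower bound. Section 4 treats quadratic problems and closes with a comparison to earlier work.

### 1.2 Further notation and terminology

We write $[1:n]=\{1,\dots,n\}$. The symmetric matrices of order $k$ form the space $\mathcal S^k$, with psd cone $\mathcal S^k_+$ and inner product $\langle\mathsf X,\mathsf Y\rangle=\operatorname{tr}(\mathsf{XY})$. The symbol $\mathbb E$ denotes the uniform average over a finite set.

A *complex* on $[1:m]$ is a nonempty family of subsets that is closed under taking subsets. Its members of size one and two are its *vertices* and *edges*. Given a finite set $\Omega$ and a family $\mathcal H$ of subsets of $[1:m]$, let $V_{\mathcal H}$ be the span of the functions on $\Omega^m$ that depend only on $(x_v)_{v\in T}$ for some $T\in\mathcal H$.

A *placement* is a tuple $s\in[1:n]^m$ with distinct entries. For $x\in\Omega^n$ and $f:\Omega^m\to\mathbb R$, put $x_s=(x_{s_1},\dots,x_{s_m})$ and $f_s(x)=f(x_s)$.

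### 1.3 Setup and main result

We consider
$$\min\{f(x):x\in\Omega^n\},\tag{P}$$
where $\Omega$ is a fixed finite set. Continuous variables are added in Subsection 4.4.

A *relaxation* consists of the following data:

- a set $\mathcal R=\{y\in\mathcal A:\mathsf F_\beta(y)\succeq0\text{ for all }\beta\}$, where $\mathcal A$ is a finite-dimensional affine space and the finitely many *blocks* $\mathsf F_\beta:\mathcal A\to\mathcal S^{k_\beta}$ are affine;
- a point $y(x)\in\mathcal R$ for each $x\in\Omega^n$;
- for each objective $f$ under consideration, an affine function $\ell_f$ with $\ell_f(y(x))=f(x)$ for all $x$.

Its bound is $\operatorname{val}_{\mathcal R}(f)=\inf_{\mathcal R}\ell_f$. A linear inequality is a block of order one. Auxiliary variables and equations cost nothing, and no symmetry is assumed.

The set $\mathcal R$ may not depend on $f$. Without such a restriction, the single inequality $\ell_f\ge\min f$ would be exact. The definition covers every relaxation obtained from Burer's reformulation by a fixed semidefinite outer approximation of the completely positive cone.

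A *profile* is a finite nonempty set $\Pi=\{(a_j,b_j)\}\subset\mathbb R^2_+$. A sequence $(\mathcal R_n)$ *has profile* $\Pi$ if its blocks can be split into classes, with class $j$ consisting of $O(n^{a_j})$ blocks of order $O(n^{b_j})$. Adding $\delta$ to all exponents gives the profile $\Pi+\delta$.

For $\tau\in[0,1]^m$, $b\ge0$ and a complex $\mathcal H$ on $[1:m]$, define
$$\mathcal H(\tau,b)=\Big\{T:\sum_{v\in T}(1-\tau_v)\le b\Big\},\qquad
\alpha_{\mathcal H}(b)=\min\Big\{\sum_v\tau_v:\ \tau\in[0,1]^m,\ \mathcal H\subseteq\mathcal H(\tau,b)\Big\}.\tag{1}$$
The minimum is a linear program. Call $\mathcal H$ *admissible* for $\Pi$ if $\alpha_{\mathcal H}(b_j)\le a_j$ for some $j$, and set
$$\Sigma^m_\Pi=\operatorname{cone}\{g^2:g\in V_{\mathcal H},\ \mathcal H\text{ admissible}\},\qquad
\operatorname{sos}_\Pi(f)=\sup\{\lambda:f-\lambda\in\Sigma^m_\Pi\}.$$
The supremum may be $-\infty$.

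The convex cone $\Sigma^m_\Pi$ contains the constant $1$. It is closed, being generated by a compact set of functions with mean one. For fixed $m$ and $\Omega$, only finitely many such cones occur. Unused variables do not affect (1), so $\operatorname{sos}_\Pi(f_s)\ge\operatorname{sos}_\Pi(f)$ for every placement $s$.

**Theorem 1** *For every profile $\Pi$ there is $\delta>0$ such that the following holds for every finite $\Omega$.*

*(a) There are explicit relaxations $\mathcal U_n$ with profile $\Pi$ such that $\operatorname{val}_{\mathcal U_n}(f)\ge\operatorname{sos}_\Pi(f)$ for all $n$ and all $f:\Omega^n\to\mathbb R$.*

*(b) Fix $f:\Omega^m\to\mathbb R$ and a real number $\lambda>\operatorname{sos}_\Pi(f)$. If $(\mathcal R_n)$ has profile $\Pi+\delta$, then only $O(n^{m-\delta})$ placements $s$ satisfy $\operatorname{val}_{\mathcal R_n}(f_s)\ge\lambda$.*

In particular, $\mathcal U_n$ has the best worst-case guarantees. In the next statement $\varphi(f)$ can be, for instance, a fixed multiple of the optimal value.

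**Corollary 1** *Let $\mathcal F$ be a class of objectives closed under placement, and let $\varphi:\mathcal F\to\mathbb R$ satisfy $\varphi(f_s)=\varphi(f)$. If some sequence with profile $\Pi+\delta$ gives a bound of at least $\varphi(f)$ for every $f\in\mathcal F$, then so does $(\mathcal U_n)$.*

*Proof.* Part (b) forces $\varphi(f)\le\operatorname{sos}_\Pi(f)$. Now apply (a). □

## 2 Construction

This section proves Theorem 1(a). Subsection 2.1 shows that finitely many weight vectors suffice, whatever the number of variables. Subsection 2.2 turns them into blocks.

### 2.1 Weights: reduction to finitely many patterns

**Lemma 1** *For $a,b\ge0$ there are $\delta_0>0$ and a finite set $\Theta$ of vectors, each with entries in $[0,1]$ and sum at most $a$, with the following property. If $\mathcal H$ is a complex on any $[1:m]$ and $\alpha_{\mathcal H}(b+\delta_0)\le a+\delta_0$, then $\mathcal H\subseteq\mathcal H(\tau,b)$ for some $\tau$ obtained from a member of $\Theta$ by inserting zeros. In particular, $\alpha_{\mathcal H}(b)\le a$.*

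*Proof.* Put
$$\gamma=\tfrac12(\lfloor b\rfloor+1-b),\qquad d=a+b+1,\qquad h_0=(a+1)d/\gamma .$$
For now let $\delta_0\in(0,\gamma]$ be arbitrary. Take $\mathcal H$ as in the statement, and let $\tau$ be optimal for $\alpha_{\mathcal H}(b+\delta_0)$. Every $T\in\mathcal H$ has $|T|\le b+\delta_0+\sum_v\tau_v\le d$.

We first bound the support of $\tau$. Call a weight *large* if it is at least $\gamma/d$, and *small* otherwise. At most $h_0$ weights are large. Suppose that more than $dh_0$ small weights are positive. Lower each of them by $\varepsilon$, and raise each large weight that is below $1$ by $d\varepsilon$. For small $\varepsilon>0$ the vector stays in $[0,1]^m$ and its sum decreases. To check the constraint of $T\in\mathcal H$, consider two cases.

1. If $T$ contains a raised weight, its total weight does not decrease, because $|T|\le d$.
2. Otherwise $T$ has some number $u$ of small weights, and its other weights equal $1$. The original constraint gives $u-\gamma<b+\delta_0$, so $u\le\lfloor b\rfloor$. Hence the constraint holds for all values of the small weights.

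This contradicts optimality. So the support $S$ of $\tau$ has size $h\le(d+1)h_0$.

Identify $S$ with $[1:h]$ in increasing order and put $E=\{(T\cap S,|T\setminus S|):T\in\mathcal H\}$. The second components are at most $b+\delta_0$, hence at most $\lfloor b\rfloor$. Thus $(h,E)$ belongs to a finite list that depends only on $a$ and $b$. For each pair on the list and $b'\ge b$, define
$$\alpha_E(b')=\min\Big\{\sum_i\theta_i:\ \theta\in[0,1]^h,\ \ u+\sum_{i\in U}(1-\theta_i)\le b'\ \text{ for all }(U,u)\in E\Big\}.$$
Replacing each $\theta_i$ by $\min\{1,\theta_i+\delta_0\}$ either lowers a left-hand side by at least $\delta_0$ or reduces it to $u\le b$. Therefore
$$\alpha_E(b)\le\alpha_E(b+\delta_0)+h\delta_0.\tag{2}$$

Now choose $\delta_0$ so small that no pair on the list satisfies $a<\alpha_E(b)\le a+(h+1)\delta_0$. Let $\Theta$ contain one minimizer for each pair with $\alpha_E(b)\le a$, the empty vector being allowed. The pair obtained from $\mathcal H$ has $\alpha_E(b+\delta_0)\le a+\delta_0$, so $\alpha_E(b)\le a$ by (2). Placing its minimizer on $S$ gives the required vector. □

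Let $2\delta$ be the smallest of the numbers $\delta_0$ belonging to the members of $\Pi$. Then
$$\Sigma^m_{\Pi+2\delta}=\Sigma^m_\Pi\qquad\text{for all }m.\tag{3}$$
This is the $\delta$ of Theorem 1.

### 2.2 Blocks: cells and moment matrices

The variable of $\mathcal U_n$ is a linear functional $L$ on the functions on $\Omega^n$, with $L(1)=1$. The point $y(x)$ is evaluation at $x$, and $\ell_f(L)=L(f)$. Only the polynomially many moments that occur in the blocks below need to be stored.

Take $(a,b)\in\Pi$ and a vector $\theta=(\theta_1,\dots,\theta_h)$ from the corresponding set $\Theta$. For each $i\in[1:h]$, split $[1:n]$ into at most $\lceil n^{\theta_i}\rceil$ intervals, called *cells*, of length at most $\lceil n^{1-\theta_i}\rceil$. For each choice of one cell $C_i$ from every partition, let $\mathcal K$ be the family of sets
$$\{c_i:i\in U\}\cup A,\qquad\text{where } U\subseteq[1:h],\quad c_i\in C_i,\quad A\subseteq[1:n],\quad |A|+\sum_{i\in U}(1-\theta_i)\le b .$$
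We impose the constraint
$$L(g^2)\ge0\quad\text{for all }g\in V_{\mathcal K}.\tag{4}$$
This is one psd block of order $\dim V_{\mathcal K}$.

*Proof of Theorem 1(a).* For each $\theta$ there are at most $2^hn^a$ choices of cells. For fixed $U$ and $|A|$, the family $\mathcal K$ has at most $2^hn^b$ members, each of size at most $h+b$. Hence $\dim V_{\mathcal K}=O(n^b)$, and $(\mathcal U_n)$ has profile $\Pi$.

Let $\mathcal H$ be an admissible complex on $[1:n]$. By Lemma 1 it lies in some $\mathcal H(\tau,b)$, where $\tau_{v_i}=\theta_i$ for $i\in[1:h]$ and all other weights vanish. Choosing $C_i\ni v_i$ gives $\mathcal H\subseteq\mathcal K$. Thus every feasible $L$ is nonnegative on $\Sigma^n_\Pi$, and $L(f)\ge\operatorname{sos}_\Pi(f)$. □

**Example 1** Let $\Omega=\{0,1\}$ and let $d$ be a positive integer.

- The profile $\{(0,d)\}$ allows squares of polynomials of degree at most $d$, as in Lasserre's hierarchy.
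- The profile $\{(d,0)\}$ allows nonnegative functions of $d$ variables, as in the Sherali–Adams hierarchy.
- If $\mathcal H$ is a graph, then $\alpha_{\mathcal H}(1)$ is its fractional vertex cover number. So fractional weights matter already for blocks of linear order.

## 3 Duality

We now prove Theorem 1(b). Subsection 3.1 puts dual certificates into a normal form. Subsection 3.2 studies one block, and Subsection 3.3 combines the blocks.

### 3.1 Certificates: facial reduction and scaling

The next lemma combines the standard factorization theorem [11] with a standard normalization [17]. We include the proof because the block structure has to be preserved.

**Lemma 2** *Let $\mathcal G$ be a nonempty set of placements for which $\lambda_s=\operatorname{val}_{\mathcal R}(f_s)$ is finite. There are psd matrices $\mathsf P^\beta(x)$ and $\mathsf M^\beta_s$, of a common order at most $k_\beta$ for each $\beta$, such that*
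$$f(x_s)-\lambda_s=\sum_\beta\langle\mathsf P^\beta(x),\mathsf M^\beta_s\rangle\quad(x\in\Omega^n,\ s\in\mathcal G),\qquad\sum_{s\in\mathcal G}\mathsf M^\beta_s=\mathsf I.\tag{5}$$

*Proof.* Replace $\mathcal A$ by the affine hull of $\mathcal R$, and take $y_0$ in the relative interior of $\mathcal R$. The kernel of $\mathsf F_\beta(y_0)$ lies in the kernel of $\mathsf F_\beta(y)$ for all $y\in\mathcal R$, hence for all $y\in\mathcal A$. Restricting each block to the range of $\mathsf F_\beta(y_0)$ therefore gives a strictly feasible description of $\mathcal R$.

By Slater's theorem, there are psd matrices $\mathsf M_s^\beta$ such that $\ell_{f_s}(y)-\sum_\beta\langle\mathsf F_\beta(y),\mathsf M^\beta_s\rangle$ has infimum $\lambda_s$ on $\mathcal A$. Being affine, this function is constant. Taking $\mathsf P^\beta(x)=\mathsf F_\beta(y(x))$ gives the first identity.

For each block write $\sum_s\mathsf M_s=\mathsf{RR}^\top$, with $\mathsf R$ of full column rank. Then $\mathsf M_s=\mathsf R\widetilde{\mathsf M}_s\mathsf R^\top$ with $\widetilde{\mathsf M}_s\succeq0$ and $\sum_s\widetilde{\mathsf M}_s=\mathsf I$. Replace $\mathsf M_s$ by $\widetilde{\mathsf M}_s$ and $\mathsf P$ by $\mathsf R^\top\mathsf{PR}$, and discard blocks of order zero. □

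### 3.2 One block: weights from traces

By (5), the normalized traces of the dual matrices of a block form a probability distribution on placements. This distribution need not have any product structure. The next lemma shows that it nevertheless supplies weights as in (1). For $A\subseteq[1:n]$, write $T_s(A)=\{v:s_v\in A\}$.

**Lemma 3** *Let $\nu$ be a probability distribution on $[1:n]^m$, and let $a,b\ge0$. There are a set $\mathcal E$ of at most $(2n)^{m-a}$ tuples and complexes $\mathcal H_s$ on $[1:m]$ such that $\alpha_{\mathcal H_s}(b)\le a$ for $s\notin\mathcal E$, and*
$$\nu\{s:T_s(A)\notin\mathcal H_s\}\le2^m(1+|A|)^m(2n)^{-b}\qquad\text{for all }A\subseteq[1:n].\tag{6}$$

*Proof.* Define
$$\pi_v(s)=\tfrac12\,\nu(s_v\mid s_1,\dots,s_{v-1})+\tfrac1{2n},\qquad\pi(s)=\prod_{v=1}^m\pi_v(s),$$
using any conditional distribution when the prefix has probability zero. Then $\pi$ is a probability distribution and $\nu\le2^m\pi$. Since $\frac1{2n}\le\pi_v(s)\le1$, we can write $\pi_v(s)=(2n)^{\tau_v(s)-1}$ with $\tau_v(s)\in[0,1]$.

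Put $\mathcal H_s=\mathcal H(\tau(s),b)$ and $\mathcal E=\{s:\sum_v\tau_v(s)>a\}$. Every $s\in\mathcal E$ has $\pi(s)>(2n)^{a-m}$, which bounds $|\mathcal E|$.

Group the tuples in (6) by $T=T_s(A)$ and by $c=(s_v)_{v\in T}\in A^T$. There are at most $(1+|A|)^m$ groups. Within a group, $T\notin\mathcal H_s$ gives
$$\pi(s)\le(2n)^{-b}\prod_{v\notin T}\pi_v(s).$$
Sum the last product over all tuples with $(s_v)_{v\in T}=c$, eliminating the free coordinates from last to first. The result is $1$. So each group has $\pi$-mass at most $(2n)^{-b}$, and (6) follows. □

The next lemma transfers positivity on squares to approximate positivity of a matrix.

**Lemma 4** *Let $\mathsf M_s\in\mathcal S^k_+$ be indexed by a set $\mathcal G$ of placements, with $\sum_s\mathsf M_s=\mathsf I$. Let $\mu:\Omega^m\to[-1,1]$ satisfy $\mathbb E[\mu g]\ge0$ for all $g\in\Sigma^m_{\{(a,b)\}}$. Then there is a set $\mathcal E$ of at most $(2n)^{m-a}$ tuples with the following property. For every $\mathcal G'\subseteq\mathcal G\setminus\mathcal E$ and every integer $t\ge1$, the matrix $\mathsf W(x)=\sum_{s\in\mathcal G'}\mu(x_s)\mathsf M_s$ satisfies*
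$$\mathbb E\operatorname{tr}(\mathsf I-\mathsf W)^{2t+1}\le k(1+\eta)^{2t+1},\qquad\text{where }\ \eta=2\sqrt{2^mk(1+mt)^m(2n)^{-b}}.$$

*Proof.* Apply Lemma 3 to $\nu(s)=\operatorname{tr}(\mathsf M_s)/k$, extended by zero outside $\mathcal G$. Put $\mathsf Z=\mathsf I-\mathsf W\succeq0$ and $\Psi=\mathsf Z^t$. For matrix-valued functions we use the norm $\|\Psi\|^2=\mathbb E\|\Psi(x)\|_F^2$.

Choose an orthonormal basis of the functions on $\Omega$ that contains the constant $1$, and expand $\Psi$ in the product basis. Grouping terms by the set $A$ of their nonconstant factors gives $\Psi=\sum_A\Psi_A$. Here $\Psi_A$ depends only on the variables in $A$, and entries of different $\Psi_A$ are orthogonal. Since $\Psi$ is a sum of functions of at most $mt$ variables, $\Psi_A=0$ for $|A|>mt$.

For $s\in\mathcal G'$, split $\mathsf M_s^{1/2}\Psi$ into the orthogonal parts
$$\mathsf G_s=\sum_{A:\,T_s(A)\in\mathcal H_s}\mathsf M_s^{1/2}\Psi_A,\qquad
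\mathsf H_s=\sum_{A:\,T_s(A)\notin\mathcal H_s}\mathsf M_s^{1/2}\Psi_A .$$
When the variables outside $s$ are fixed, every entry of $\mathsf G_s$ lies in $V_{\mathcal H_s}$ as a function of $x_s$. As $s\notin\mathcal E$, this gives $\mathbb E[\mu(x_s)\|\mathsf G_s\|_F^2]\ge0$. Using $|\mu|\le1$, the Cauchy–Schwarz inequality and orthogonality, we obtain
$$\mathbb E\big[\mu(x_s)\|\mathsf G_s+\mathsf H_s\|_F^2\big]\ge-\|\mathsf H_s\|\,\|2\mathsf G_s+\mathsf H_s\|\ge-2\|\mathsf H_s\|\,\|\mathsf G_s+\mathsf H_s\|.\tag{7}$$

Since $\sum_{s\in\mathcal G'}\mathsf M_s\preceq\mathsf I$, we have $\sum_s\|\mathsf G_s+\mathsf H_s\|^2\le\|\Psi\|^2$. By (6),
$$\sum_s\|\mathsf H_s\|^2\le\sum_A\|\Psi_A\|^2\sum_{s:\,T_s(A)\notin\mathcal H_s}\operatorname{tr}\mathsf M_s\le\frac{\eta^2}4\|\Psi\|^2 .$$
Summing (7) over $\mathcal G'$ and applying Cauchy–Schwarz again yields $\mathbb E\operatorname{tr}(\Psi\mathsf W\Psi)\ge-\eta\|\Psi\|^2$. Together with Hölder's inequality, this gives
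$$\mathbb E\operatorname{tr}\mathsf Z^{2t+1}\le(1+\eta)\,\mathbb E\operatorname{tr}\mathsf Z^{2t}\le(1+\eta)\,k^{\frac1{2t+1}}\big(\mathbb E\operatorname{tr}\mathsf Z^{2t+1}\big)^{\frac{2t}{2t+1}}.$$
Rearranging proves the claim. □

### 3.3 All blocks: counting placements

We can now state the lower bound for finite $n$.

**Theorem 2** *For $f:\Omega^m\to\mathbb R$ and $\lambda\in\mathbb R$ there is a constant $C$ with the following property. Let $\Pi$ be any profile with $f-\lambda\notin\Sigma^m_\Pi$. Let $\mathcal R$ be a relaxation for $\Omega^n$ whose block orders sum to $r$. Suppose that its blocks are split into classes, with class $j$ containing $p_j$ blocks of order at most*
$$\frac{(2n)^{b_j}}{C\log^m(r+2)}.$$
*Then at most $2\sum_jp_j(2n)^{m-a_j}$ placements satisfy $\operatorname{val}_{\mathcal R}(f_s)\ge\lambda$.*

*Proof.* By separation there is $\mu:\Omega^m\to[-1,1]$ with $\mathbb E[\mu g]\ge0$ on $\Sigma^m_\Pi$ and $\mathbb E[\mu(f-\lambda)]\le-\kappa<0$. Only finitely many cones occur, so $\kappa$ can be chosen independently of $\Pi$. Note that $\mathbb E\mu\ge0$. Put $K=1+|\max f-\lambda|$.

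Let $\mathcal G$ be the set of placements with $\lambda_s=\operatorname{val}_{\mathcal R}(f_s)\ge\lambda$, and suppose that it exceeds the stated size. Take the matrices of Lemma 2. Apply Lemma 4 to each block, with the exponents of its class. Removing all the exceptional sets leaves a set $\mathcal G'$ with $|\mathcal G'|>|\mathcal G|/2$. Define $\mathsf W^\beta(x)=\sum_{s\in\mathcal G'}\mu(x_s)\mathsf M^\beta_s$. By (5),
$$\mathbb E\sum_\beta\langle\mathsf P^\beta,\mathsf W^\beta\rangle=\sum_{s\in\mathcal G'}\mathbb E[\mu(f-\lambda_s)]\le-\frac\kappa2|\mathcal G|,$$
and for every $x$,
$$\sum_\beta\operatorname{tr}\mathsf P^\beta(x)=\sum_{s\in\mathcal G}(f(x_s)-\lambda_s)\le K|\mathcal G|.$$
Let $\xi(x)$ be the least nonnegative number with $\mathsf W^\beta(x)\succeq-\xi(x)\mathsf I$ for all $\beta$. The two displays imply $\mathbb E\xi\ge\kappa/(2K)$.

Fix $\varepsilon>0$ with $(1+\varepsilon)^2<1+\kappa/(2K)$, and take $t=\lceil\log(r+2)/\log(1+\varepsilon)\rceil$. If $C$ is large enough in terms of $m$ and $\varepsilon$, the order bound gives $\eta\le\varepsilon$ for every block. Moreover,
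$$(1+\xi)^{2t+1}\le1+\sum_\beta\operatorname{tr}(\mathsf I-\mathsf W^\beta)^{2t+1}.$$
Jensen's inequality and Lemma 4 now give
$$1+\mathbb E\xi\le(r+1)^{\frac1{2t+1}}(1+\varepsilon)\le(1+\varepsilon)^2,$$
a contradiction. □

*Proof of Theorem 1(b).* By (3), $f-\lambda\notin\Sigma^m_{\Pi+2\delta}$. The total order of $\mathcal R_n$ is polynomial in $n$, so for large $n$ its blocks meet the order bound of Theorem 2 for the profile $\Pi+2\delta$. The number of placements in question is therefore at most
$$2\sum_jO(n^{a_j+\delta})\,(2n)^{m-a_j-2\delta}=O(n^{m-\delta}).\qquad\square$$

## 4 Quadratic problems

In Subsections 4.1 and 4.2, and in Example 2, we take $\Omega=\{0,1\}$.

### 4.1 Binary variables: the cost of improving the DNN bound

Introduce a slack variable $1-x_i$ for each $x_i$. The DNN relaxation of [4] then minimizes $L(f)$ over the linear functionals on quadratic functions on $\{0,1\}^n$ that satisfy $L(1)=1$ and are nonnegative on

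- squares of affine functions, and
- the products $x_ix_j$, $x_i(1-x_j)$ and $(1-x_i)(1-x_j)$.

It has one block of order $n+1$ and $O(n^2)$ linear inequalities. Its value $\operatorname{dnn}(f)$ does not change under placement, since a feasible functional can be restricted, or extended by setting the new variables to zero.

Say that a sequence $(\mathcal R_n)$ *improves on DNN* if, for some fixed quadratic $f$ and some $\lambda>\operatorname{dnn}(f)$, the fraction of placements with $\operatorname{val}_{\mathcal R_n}(f_s)\ge\lambda$ does not tend to zero.

**Theorem 3** *Some sequence with profile $\Pi$ improves on DNN if and only if some $(a,b)\in\Pi$ satisfies*
$$a\ge\max\{3-2b,\ 2-b,\ 0\}.\tag{8}$$
*In particular, for $\varepsilon>0$, no sequence with $\sum_\beta k_\beta^2=O(n^{3-\varepsilon})$ improves on DNN.*

*Proof.* Let $\mathcal H_0$ be the complex generated by one edge and one further vertex. By (1),
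$$\alpha_{\mathcal H_0}(b)=\max\{2-b,0\}+\max\{1-b,0\},$$
which equals the right-hand side of (8).

Suppose that (8) fails throughout $\Pi$. Then no admissible complex contains a copy of $\mathcal H_0$. So each admissible complex has no edge or has at most two vertices. In the first case its squares are squares of affine functions. In the second they are nonnegative combinations of the products listed above. Hence $\operatorname{sos}_\Pi(f)\le\operatorname{dnn}(f)$ for all quadratic $f$, and Theorem 1(b) excludes an improvement.

Conversely, suppose that $\mathcal H_0$ is admissible. Put $z_i=2x_i-1$, $w=z_1+z_2+z_3$ and $f=w^2+\frac12(z_2-z_1)$. Using $z_i^2=1$, we find
$$f+\tfrac14=\tfrac12\big(w+\tfrac12z_2z_3\big)^2+\tfrac12\big(w-\tfrac12z_1z_3\big)^2 .$$
Each square uses a copy of $\mathcal H_0$. Thus $\mathcal U_n$ gives a bound of at least $-\frac14$ on every placement.

Now define $L(1)=1$, $(L(z_1),L(z_2),L(z_3))=(\frac12,-\frac12,0)$ and $L(z_iz_j)=-\frac12$ for $i\ne j$. The matrix with entries $L(z_iz_j)-L(z_i)L(z_j)$ has eigenvalues $0,1,\frac32$. All values $L((1\pm z_i)(1\pm z_j))$ are nonnegative. So $L$ is feasible for the DNN relaxation, and $\operatorname{dnn}(f)\le L(f)=-\frac12$.

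For the last claim we may assume $\varepsilon<1$. Put the blocks with order in $[n^{i\varepsilon/4},n^{(i+1)\varepsilon/4})$ into class $i\ge0$. This class has exponents $a_i=3-\varepsilon-i\varepsilon/2$ and $b_i=(i+1)\varepsilon/4$. For large $n$, all classes with $a_i<0$ are empty. The finitely many others satisfy $a_i+2b_i<3$, so they violate (8). □

The exponent $3$ is sharp, since $(a,b)=(3,0)$ satisfies (8).

**Remark 1** Consider the aggregation proposed in [4]. Keep the psd block, and replace the sign constraints by $O(n^{2-\varepsilon})$ aggregated inequalities chosen in advance, where $0<\varepsilon<2$. The profile $\{(0,1),(2-\varepsilon,0)\}$ admits no edge. The functional with $L(x_1)=L(x_2)=\frac14$ and $L(x_1x_2)=-\frac18$ is nonnegative on squares of affine functions. Hence, for every $\lambda>-\frac18$ and almost every pair $(i,j)$, the relaxation allows $L(x_ix_j)<\lambda$. The psd block alone already gives $-\frac18$, because $x_1x_2+\frac18=\frac12(x_1+x_2-\frac12)^2$.

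### 4.2 Max-Cut: a threshold for the block order

For a graph $G$, let $\operatorname{cut}_G(x)$ be the fraction of edges cut by $x$. We use the following result of [9,7], in the form explained in [6, Remark 2.5]. For all $t\ge2$ and $\varepsilon>0$ there are a graph $G$ with $\max\operatorname{cut}_G\le\frac12+\varepsilon$ and a linear functional $L$ such that $L(1)=1$, $L(\operatorname{cut}_G)\ge1-\varepsilon$, and $L$ is nonnegative on all nonnegative functions of at most $t$ variables.

**Theorem 4** *Let $(\mathcal R_n)$ have polynomially many blocks of order $O(n^b)$, where $0\le b<1$, and let $\varepsilon>0$. For all large $n$ there is a graph on $n$ vertices whose maximum cut fraction is at most $\frac12+\varepsilon$, while the upper bound given by $\mathcal R_n$ exceeds $1-2\varepsilon$.*

*Proof.* Let the profile be $\Pi=\{(a,b)\}$. In (1), every vertex of $\mathcal H$ has weight at least $1-b$. So an admissible complex has at most $t=\max\{2,\lfloor a/(1-b)\rfloor\}$ vertices. The functional $L$ above is then nonnegative on $\Sigma_\Pi^m$, where $m$ is the number of vertices of $G$. Therefore $\operatorname{sos}_\Pi(-\operatorname{cut}_G)\le-1+\varepsilon$. Apply Theorem 1(b) with $\lambda=-1+2\varepsilon$. □

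The condition $b<1$ is sharp, because one block of order $n$ achieves the ratio $0.878$ [10].

### 4.3 Single inequalities: the trade-off curve

Fix $f:\Omega^m\to\mathbb R$ and $\lambda\le\min f$. Define
$$\alpha_{f,\lambda}(b)=\min\{a\ge0:f-\lambda\in\Sigma^m_{\{(a,b)\}}\}=\min_{\mathfrak H}\max_{\mathcal H\in\mathfrak H}\alpha_{\mathcal H}(b).$$
Here $\mathfrak H$ ranges over the nonempty families of complexes whose squares generate a cone containing $f-\lambda$. Such a family exists, because $f-\lambda$ is a square. The function $\alpha_{f,\lambda}$ is piecewise linear, and it is $m$-Lipschitz by the argument for (2).

**Theorem 5** *Fix $b\ge0$ with $\alpha=\alpha_{f,\lambda}(b)>0$. Then $O(n^\alpha)$ blocks of order $O(n^b)$ suffice to obtain a bound of at least $\lambda$ on all placements of $f$. To obtain it on a fixed positive fraction of the placements, $\Omega(n^\alpha/\log^{m^2}n)$ such blocks are necessary.*

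*Proof.* The first claim follows from Theorem 1(a).

For the second, we may assume that the number $p$ of blocks is at most $n^m$, so that $\log(r+2)=O(\log n)$. Define $\varepsilon_n$ by $(2n)^{\varepsilon_n}=C'\log^mn$. Here $C'$ is chosen so that the order bound of Theorem 2 holds with exponent $b'=b+\varepsilon_n$. For large $n$, the number $a'=\alpha-m\varepsilon_n-1/\log(2n)$ satisfies $0\le a'<\alpha_{f,\lambda}(b')$. Theorem 2, applied to $\{(a',b')\}$, gives $2p(2n)^{m-a'}=\Omega(n^m)$. This is the stated bound. □

**Example 2** Every linear program (1) occurs as such a curve. Given a complex $\mathcal H$, let
$$f_{\mathcal H}=\Big(\sum_{T\in\mathcal H}(-1)^{|T|}\prod_{v\in T}x_v\Big)^2 .$$
This function equals $1$ at the origin and vanishes at the indicator vector of each nonempty $T\in\mathcal H$. Any representation as a sum of squares therefore contains a square $g^2$ that vanishes at these vectors and has $g(0)\ne0$. By Möbius inversion, the coefficient of $\prod_{v\in T}x_v$ in $g$ is $(-1)^{|T|}g(0)\neq0$ for each $T\in\mathcal H$. So the complex used for $g$ contains $\mathcal H$, and $\alpha_{f_{\mathcal H},0}=\alpha_{\mathcal H}$. There are finitely many cones and all are closed, so the curve is the same for all $\lambda<0$ close enough to zero.

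For instance, the quadratic inequality $(1-x_1-\dots-x_m)^2\ge0$ has exponent $m(1-b)$ for $b<1$. Enforcing its placements with blocks of order $k=n^b$ thus takes $(n/k)^m$ blocks up to logarithmic factors, even if a small constant violation is allowed.

More generally, if $\mathcal H$ consists of all sets of size at most $d\le m$, the exponent is $m(1-b/d)$ for $b<d$. This is unbounded in $m$. Hence no polynomial number of blocks of order $O(n^{d-\varepsilon})$ matches level $d$ of Lasserre's hierarchy on all objectives of degree $2d$.

### 4.4 Continuous variables: rounding to a grid

Now let $\Omega\subset\mathbb R^q$ be a finite union of polytopes, such as the feasible set of a bounded mixed-binary linear system. For a quadratic $f$ on $\Omega^m$, let $\mathsf Q_{vv}\in\mathcal S^q$ be the diagonal blocks of its quadratic part. Let $D(f)$ be the sum of the absolute values of their entries. Define $\operatorname{sos}_\Pi(f)$ as the infimum of the corresponding values for the restrictions of $f$ to $(\Omega')^m$, over all finite nonempty $\Omega'\subseteq\Omega$.

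**Theorem 6** *For such $\Omega$ and quadratic objectives, Theorem 1(b) holds unchanged. If $a+b\ge1$ for some $(a,b)\in\Pi$, then for each fixed $\varepsilon>0$ there are relaxations with profile $\Pi$ whose bound is at least $\operatorname{sos}_\Pi(f)-\varepsilon^2D(f)$ for every quadratic $f$.*

*Proof.* A relaxation for $\Omega^n$ is also one for $(\Omega')^n$. Choosing $\Omega'$ so that the value of the restriction is below $\lambda$ proves the first claim.

For the second, triangulate each polytope into simplices of diameter at most $\varepsilon$, and let $\Omega'$ be the set of their vertices. Given $x\in\Omega^n$, choose independent random points $z_v\in\Omega'$ with mean $x_v$ and within distance $\varepsilon$ of $x_v$. The expectation functional $L$ of $z$ is feasible for the relaxation $\mathcal U_n$ over $\Omega'$. The covariance matrices $\mathsf C_v$ of the $z_v$ have entries in $[-\varepsilon^2,\varepsilon^2]$, and
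$$f(x)=L(f)-\sum_v\langle\mathsf Q_{vv},\mathsf C_v\rangle .$$
Use the right-hand side as the objective, with variables $L\in\mathcal U_n$ and $\mathsf C_v$, subject to these entry bounds. The $O(n)$ extra inequalities fit into $O(n^a)$ diagonal blocks of order $O(n^b)$. Theorem 1(a) gives the estimate. □

### 4.5 Comparison to previous results

The closest earlier work is that of Lee, Raghavendra and Steurer [16]. They show that squares of degree $d$, which require order about $n^d$, are as strong for constraint satisfaction as any relaxation of size about $(n/\log n)^{d/2}$. The linear counterpart is due to Chan, Lee, Raghavendra and Steurer [6]; see also [16, Section 7]. Kothari, Meka and Raghavendra [14] and Kothari and Lin [13] reach far larger sizes, which we do not treat. All these results measure a linear or semidefinite relaxation by a single size parameter. They do not determine a trade-off between block number and block order.

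Several ideas in Section 3 come from [16]: placing a small objective among many variables, testing a factorization against a separating functional, and using low-degree polynomials in the test matrix. The new steps are the extraction of weights in Lemma 3, the resulting count of placements per block, and the finiteness statement of Lemma 1. They make the upper and lower exponents agree for every profile.

Lower bounds that depend on the block order are known for specific sets. Fawzi and Parrilo [8] treat exact lifts of the correlation polytope with blocks of fixed order. Averkov [2] treats exact lifts of cones of polynomials. Song and Parrilo [19] treat approximations of the whole psd cone by smaller blocks. These works do not identify an optimal relaxation for a given budget.

On the constructive side, weights in $\{0,1\}$ give blocks of the kind used by Gvozdenović, Laurent and Vallentin [12]. Choosing cell sizes by a linear program is familiar from parallel join algorithms [1,3].

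## 5 Conclusion and outlook

For objective-independent relaxations over product sets, the linear programs (1) determine which bounds a polynomial budget of psd blocks can guarantee on all placements of an objective. For unconstrained binary QPs, they show that improving on the DNN bound in this sense takes essentially cubic storage.

We leave the following questions open.

1. Can the logarithmic factor in Theorem 5 be removed?
2. Which relaxation is optimal when linear constraints couple all the variables, as in the quadratic assignment problem? The proof of Lemma 4 uses the product structure of the feasible set.
3. Does Theorem 4 remain true for $\exp(n^c)$ blocks, with $c>0$ depending on $b$ and $\varepsilon$?

## References

1. F.N. Afrati and J.D. Ullman, Optimizing joins in a map-reduce environment. *Proc. EDBT* (2010).
2. G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. arXiv:1806.08656.
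3. P. Beame, P. Koutris and D. Suciu, Communication steps for parallel query processing. *Proc. PODS* (2013).
4. I.M. Bomze, J. Cheng, P.J.C. Dickinson and A. Lisser, A fresh CP look at mixed-binary QPs: new formulations and relaxations. Manuscript; journal version in *Math. Program.* 166: 159–184 (2017).
5. S. Burer, On the copositive representation of binary and continuous nonconvex quadratic programs. *Math. Program.* 120: 479–495 (2009).
6. S.O. Chan, J.R. Lee, P. Raghavendra and D. Steurer, Approximate constraint satisfaction requires large LP relaxations. arXiv:1309.0563.
7. M. Charikar, K. Makarychev and Y. Makarychev, Integrality gaps for Sherali–Adams relaxations. *Proc. STOC* (2009).
8. H. Fawzi and P.A. Parrilo, Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571.
9. W. Fernández de la Vega and C. Kenyon-Mathieu, Linear programming relaxations of maxcut. *Proc. SODA* (2007).
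10. M.X. Goemans and D.P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42: 1115–1145 (1995).
11. J. Gouveia, P.A. Parrilo and R.R. Thomas, Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38: 248–264 (2013).
12. N. Gvozdenović, M. Laurent and F. Vallentin, Block-diagonal semidefinite programming hierarchies for 0/1 programming. arXiv:0712.3079.
13. P.K. Kothari and A.D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.
14. P.K. Kothari, R. Meka and P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *Proc. STOC* (2017).
15. J.B. Lasserre, An explicit exact SDP relaxation for nonlinear 0-1 programs. *Proc. IPCO* (2001).
16. J.R. Lee, P. Raghavendra and D. Steurer, Lower bounds on the size of semidefinite programming relaxations. *Proc. STOC* (2015); arXiv:1411.6317.
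17. T. Lee, Z. Wei and R. de Wolf, Some upper and lower bounds on PSD-rank. *Math. Program.* 162: 495–521 (2017).
18. H.D. Sherali and W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3: 411–430 (1990).
19. D. Song and P.A. Parrilo, On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080.
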